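\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\def\R{\mathbb R}\def\C{\mathbb C}\def\E{\mathbb E}\def\P{\mathbb P}\def\B{\mathbb B}
\def\cP{\mathcal P}\def\cN{\mathcal N}\def\cH{\mathcal H}\def\cL{\mathcal L}\def\cE{\mathcal E}
\def\s{\sigma}\def\f{\varphi}\def\g{\gamma}\def\ep{\epsilon}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\curl}{curl}\DeclareMathOperator{\wind}{wind}
\newcommand{\head}[1]{\medskip\noindent{\em #1}\par\nopagebreak\medskip}

\begin{document}

\begin{center}
{\Large\bf Sailing in a Space-Time Random Wind:\\[4pt] the Effective Polar Diagram and the Value of Seeing Far}
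\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A sailboat must reach a disc at distance $L$. The wind direction varies in time and in space: it is $\s$ times a log-correlated Gaussian field, made of gusts that spread diffusively. The skipper pays a fixed cost per maneuver and sees the present wind within distance $\rho$ of the boat. We determine the value function to leading order as $\s\to0$, for any polar diagram that allows progress in all directions. We assume that $R=\min(\rho,L)\ge\s^{-4}$, and that either $\s^{4/3}\log L$ is bounded or $\s^{4/3}\log R\to\infty$; with unlimited vision, this covers all $L\ge\s^{-4}$. The optimal time per unit distance in direction $\theta$ is $F(s,\theta)+o(1)$, where $s$ is a universal multiple of $\s^{4/3}\log R$ and
$\partial_sF=-\frac34|\partial_\theta F|^{4/3}(F+\partial^2_\theta F)^{-1/3}$.
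In particular, a skipper who sees far enough advances dead upwind at almost full speed, even when the wind is almost constant on most of the race field.
\end{abstract}

\section{Introduction}

A skipper beating upwind watches the water as well as the compass, because a wind shift seen on one side of the race field can be sailed to. Ciccarella, Dalang and Vinckenbosch \cite{CDV} have proposed a stylized model of navigation, intended to do for sailing what the Black and Scholes model does for finance. Their wind direction is a Brownian motion on the circle, and it is the same at all points. They ask how travel times depend on wind variability. They also single out, as a substantial extension, a wind given by a random field in time and space, so that information about other parts of the race field can be used. We solve such a model to leading order when the variability is small.

Most work on stochastic yacht routing is numerical; see for instance \cite{DD,FF,MV}. The theses \cite{Ci,Vi} contain rigorous results for winds that depend only on time. In particular, by \cite{Ci}, a boat of speed $v$ that tacks at no cost in a Brownian wind approaches a distant target at speed $(\frac12+\frac{\sqrt2}{\pi})v\approx0.95\,v$. This exceeds the upwind speed $v/\sqrt2$ in a constant wind because the Brownian wind goes around the whole circle during the race.

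Our gain has a different origin, which goes back to the $(\log)^{3/4}$ law of Leighton and Shor \cite{LS} (see also \cite{Ta}). The associated exponent $4/3$ appears in the work of Ding and Goswami \cite{DG} on Liouville first-passage percolation and of Ding and Wirth \cite{DW} on the random field Ising model. The closest results are those of Otto, Palmieri and Wagner \cite{OPW}, Otto and Palmieri \cite{OP}, and Cheng, Otto and Palmieri \cite{COP}, who obtain leading-order asymptotics for optimal curves in a white noise. There, the environment is static, fully known and enters linearly. Here it evolves, it is only partly observed, and it rotates the set of available velocities.

\head{Main results of the paper}

Let $F_0(\theta)$ be the time per unit distance in direction $\theta$ in a constant wind. Theorem \ref{main} states that, as the variability $\s$ tends to $0$ and in the range of parameters given in the abstract, the random wind replaces $F_0$ by the solution at ``time'' $s$ of
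\begin{equation}\label{flow}
\partial_sF=-\tfrac34\,|\partial_\theta F|^{4/3}\,(F+\partial_\theta^2F)^{-1/3},\qquad F(0,\cdot)=F_0 .
\end{equation}
The curve $\theta\mapsto1/F(s,\theta)$ is thus an effective polar diagram. The variability, the distance $L$ and the range of vision $\rho$ enter only through $s=\mathrm{const}\cdot\s^{4/3}\log\min(\rho,L)$, and the tacking cost does not enter at all.

For the boat of \cite{CDV}, the upwind speed $1/F(s,0)$ goes from $v/\sqrt2$ at $s=0$ to $v$ at $s=\infty$. This takes place at distances $L=\exp(O(\s^{-4/3}))$, over which the wind at a typical point deviates from its initial direction by only $O(\s^{1/3})$. Over such distances, a skipper who only measures the wind on board gains nothing at leading order (Corollary \ref{cor}).

Equation \eqref{flow} expresses a trade-off. Within a range of scales corresponding to a small increment $h$ of $s$, lengthening the course by a fraction $h\omega^4/4$ allows the skipper to find an average wind shift $h\omega$. The detour costs $(F+F'')h\omega^4/4$ and the shift gains $|F'|h\omega$. Without the factor $|F'|^{4/3}$, \eqref{flow} would be the affine curve shortening flow \cite{AGLM}, written for support functions.

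We pass to the limit by the monotone scheme method of Barles and Souganidis \cite{BS}. Three further ingredients are needed: a bound on the nonlinear effect of the wind along all routes, a nested replanning strategy for the moving wind, and an orthogonality argument showing that scales beyond the range of vision cannot be exploited. The last one replaces $(\log L)^{3/4}$ by $(\log L)^{1/2}$.

\head{Organization of the paper}

Section \ref{s2} presents the model and the main theorem, and Section \ref{s3} studies \eqref{flow}. Sections \ref{s4} and \ref{s5} contain the Gaussian estimates. We derive \eqref{flow} for a frozen wind in Section \ref{s6}, construct the strategy in Section \ref{s7}, and complete the proof in Section \ref{s8}.

\section{Formulating the control problem}\label{s2}

We identify $\R^2$ with $\C$ and write $\B(x,r)$ for a closed disc. Constants $C$ may change from line to line and never depend on $\s$, $L$ or $\rho$.

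\subsection{Modeling the wind}

Let $\chi$ be a smooth radial function supported in $\B(0,1)$, with $\int\chi^2=\frac12$, and let $\chi_u(x)=u^{-1}\chi(x/\sqrt u)$. Let $\xi$ be a white noise on $\R\times\R^2$. For $0<a\le b<\infty$, the {\em scales between $a$ and $b$} form the field
\[
\f_{a,b}(t,x)=\iint1_{\{a^2\le t-r+1<b^2\}}\,\chi_{t-r+1}(x-y)\,\xi(dr,dy).
\]
The wind direction is
\[
\beta=\s\f,\qquad \f(t,x)=\lim_{b\to\infty}\big(\f_{1,b}(t,x)-\f_{1,b}(0,0)\big).
\]
Thus gusts of unit size appear at random and then spread diffusively. Like Brownian motion, $\f$ is Gaussian, starts at $0$ and has stationary increments. A Gaussian kernel $\chi$ would give a solution of the stochastic heat equation. We use a compactly supported kernel because an analytic field could be reconstructed from any disc, which would make the range of vision meaningless.

The following properties are immediate from the definition. We omit $t$ when it is fixed.
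\begin{itemize}
\item[(W1)] $\f_{a,b}$ is stationary, isotropic and smooth in $x$, with variance $\log(b/a)$. For fixed $t$, disjoint ranges of scales are independent, and $\f_{\lambda a,\lambda b}(\lambda\,\cdot)$ has the law of $\f_{a,b}$.
\item[(W2)] If $b\le2a$, then $\E(\f_{a,b}(t,x)-\f_{a,b}(t',x'))^2\le C\min\big(1,(|t-t'|+|x-x'|^2)/a^2\big)$.
\item[(W3)] Let $e$ be a unit vector and $q,t\ge0$. The wind on $[0,t]\times\{e\cdot x\le q\}$ is determined by the noise in $\{r\le t,\ e\cdot y\le q+\sqrt{t-r+1}\}$. The variables $\f_{a,b}(t',x)$ with $t'\ge t$ and $e\cdot x>q+2b$ are determined by the noise outside this set.
\end{itemize}

\subsection{Strategies with limited vision}

The {\em polar diagram} is a compact set $\cP\subset\C$ of velocities relative to the wind direction. We assume that its convex hull contains a disc $\B(0,v_0)$ with $v_0>0$. Let $v=\max_{p\in\cP}|p|$, choose $v_0\le v/2$, and set $K=v/v_0$. The travel time in a constant wind is
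\[
F_0(z)=\min\{t\ge0:z\in t\operatorname{conv}\cP\}.
\]
The {\em butterfly} of \cite{CDV} is $\cP=\{ve^{i\theta}:\frac\pi4\le|\theta|\le\frac{3\pi}4\}$, where $\theta=0$ points into the wind. Unlike \cite{CDV}, we allow every heading in $\cP$ at every position.

A {\em wind} is a continuous function $w:\R_+\times\C\to\R$ that is locally Lipschitz in $x$. A {\em control} is a right-continuous, piecewise constant function $A:\R_+\to\cP$, with finitely many jumps $N_t(A)$ on each $[0,t]$. The boat moves according to
\[
\dot X_t=e^{iw(t,X_t)}A_t,\qquad X_0=0 .
\]

\begin{dfn}\label{strat}
A {\em strategy with range of vision $\rho\in[0,\infty]$} is a measurable map from winds to controls with the following property. If $X$ is the trajectory for $w$, and $\tilde w=w$ on $\{(u,x):u\le t,\ |x-X_u|\le\rho\}$, then $w$ and $\tilde w$ give the same control on $[0,t]$.
\end{dfn}

Fix $c\ge0$ and $\eta>0$, and let $\tau$ be the hitting time of $\B(Le^{i\theta},\eta)$ in the wind $\beta$. The {\em value function} is
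\[
V_\s(L,\theta,\rho)=\inf\E\big(\tau+c\,N_\tau(A)\big),
\]
where the infimum is over the strategies with range of vision $\rho$. Every change of $A$ is charged. Since our limit does not depend on $c\ge0$, it is the same if only tacks are charged.

\subsection{The main theorem}

A {\em gauge} is a convex, positively homogeneous function $G$ on $\C$ that is positive off the origin. We write $G(\theta)$ for $G(e^{i\theta})$; convexity means that $G+G''\ge0$ in the sense of distributions. If $G$ is smooth and $G+G''>0$, let
\[
\cL^\omega G=\omega G'+\frac{\omega^4}4(G+G''),\qquad
\cH[G]=-\min_{\omega\in\R}\cL^\omega G=\tfrac34|G'|^{4/3}(G+G'')^{-1/3}.
\]
Thus \eqref{flow} is itself a Hamilton-Jacobi-Bellman equation. It is singular at $s=0$ in the no-go zone, where $F_0+F_0''=0$, so we use viscosity solutions in their barrier form.

\begin{dfn}
A {\em lower} (resp.\ {\em upper}) {\em barrier} on $[s_1,s_2]$ is a smooth positive function $U(s,\theta)$, $2\pi$-periodic in $\theta$, with $U+U''>0$ and $\partial_sU+\cH[U]\le0$ (resp.\ $\ge0$). A {\em solution} of \eqref{flow} is a continuous family of gauges $(F(s))_{s\ge0}$ with $F(0)=F_0$, such that $U(s_1)\le F(s_1)$ implies $U(s_2)\le F(s_2)$ for every lower barrier, and the same holds with reversed inequalities for upper barriers.
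\end{dfn}

Let $\kappa\in\,]0,\infty[$ be the universal constant of Proposition \ref{kappa}, and set
\[
s(M)=(\sqrt{2\pi}\,\kappa\,\s)^{4/3}\log M .
\]

\begin{thm}\label{main}
Fix $\chi$, $\cP$, $c\ge0$ and $\eta>0$. Equation \eqref{flow} has a unique solution $F$. Let $\s\to0$, and let $L$ and $\rho$ depend on $\s$ in such a way that $R:=\min(\rho,L)\ge\s^{-4}$. Assume that
\[
\text{(i) }\ \s^{4/3}\log L\text{ is bounded,}\qquad\text{or}\qquad\text{(ii) }\ \s^{4/3}\log R\to\infty .
\]
Then
\[
\sup_\theta\left|\frac{V_\s(L,\theta,\rho)}L-F(s(R),\theta)\right|\longrightarrow0 .
\]
\end{thm}

\begin{cor}\label{cor}
(a) As $\s\to0$, $V_\s(L,\theta,\infty)/L-F(s(L),\theta)\to0$ uniformly in $\theta$ and in $L\ge\s^{-4}$. In particular, in every direction,
\[
\lim_{\s\to0}\ \limsup_{L\to\infty}\frac{V_\s(L,\theta,\infty)}L=\frac1v .
\]
(b) If (i) holds, $L\ge\s^{-4}$ and $\s^{4/3}\log(2+\rho)\to0$, then $V_\s(L,\theta,\rho)/L\ge F_0(\theta)-o(1)$.
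\end{cor}

\begin{proof}
When $\rho=\infty$, every sequence has a subsequence satisfying (i) or (ii), and $F(s)\to1/v$ by Proposition \ref{uniq}. For (b), use $V_\s(L,\theta,\rho)\ge V_\s(L,\theta,\rho\vee\s^{-4})$.
\end{proof}

\head{Gaussian tools}

We use Gaussian concentration, Dudley's bound and the Sudakov-Fernique inequality \cite{AT}. Let $Y$ be a centered Gaussian field indexed by a subset of a ball of radius $r\ge2$ in $\R^6$. Suppose that its variances are at most $\Sigma^2$, where $\Sigma\ge1$, and that $\E(Y_z-Y_{z'})^2\le C|z-z'|^{1/3}$ for $|z-z'|\le1$. Then
\begin{equation}\label{gauss}
\P\{\sup|Y|>C\Sigma\sqrt{\log r}+x\}\le2e^{-x^2/(2\Sigma^2)} .
\end{equation}
Throughout the paper, $\ep=\s^{1/4}$. A quantity is {\em moderate} if it is at most $\exp(C\s^{-4/3})$. An event is {\em overwhelming} if its complement has probability at most $\exp(-\s^{-7/5}/C)$ for small $\s$. An intersection of a moderate number of such events is overwhelming. By \eqref{gauss}, if $r$ is moderate and $\Sigma^2\le C\log(1/\s)$, then $\{\s\sup|Y|\le\ep\}$ is overwhelming.

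\section{Studying the limiting equation}\label{s3}

Existence of a solution is proved in Proposition \ref{conv}.

\begin{prop}\label{uniq}
Equation \eqref{flow} has at most one solution. A solution is nonincreasing in $s$ and tends uniformly to $1/v$ as $s\to\infty$.
\end{prop}

\begin{proof}
The semigroup generated by $\cL^\omega$ is
\[
P^\omega_hG(\theta)=e^{h\omega^4/4}\,\E\,G\big(\theta+\omega h+\omega^2B_h/\sqrt2\big),
\]
where $B$ is a Brownian motion. If $G$ is smooth and positive with $G+G''>0$, then $h\mapsto P_h^\omega G$ is an upper barrier. Approximating $F(s)$ from above by such functions, we get
\begin{equation}\label{lin}
F(s+h)\le P_h^\omega F(s),\qquad \omega\in\R .
\end{equation}
Let $\bar F$ be a mollification of $F$ in $\theta$ and forward in $s$. It also satisfies \eqref{lin}, so $\partial_s\bar F\le\cL^\omega\bar F$ for all $\omega$. For $\nu\in\,]0,1[$, the function $U=(1-\nu)\bar F+\nu/(2v)$ is therefore a lower barrier. Since $\min F_0=1/v$, we have $U(0)\le F_0$ if the mollification is fine enough. So any other solution dominates $U$, and hence $F$. This proves uniqueness.

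Monotonicity is \eqref{lin} with $\omega=0$, and the constant $1/v$ is a lower barrier. Given $\theta$, choose a minimum point $\theta_*$ of $F_0$ with $|\theta_*-\theta|\le\pi$, and let $\omega=(\theta_*-\theta)/s$. Then $F(s,\theta)\le P_s^\omega F_0(\theta)\to1/v$ uniformly in $\theta$.
\end{proof}

\begin{prop}\label{butterfly}
For the butterfly and fixed $|\theta|<\frac\pi4$, the gain $F_0(\theta)-F(s,\theta)$ lies between two positive multiples of $s^{3/4}$ for $s\le1$, and
\[
\lim_{s\to\infty}s^3\big(vF(s,\theta)-1\big)=\tfrac14\left(\tfrac\pi4-|\theta|\right)^4 .
\]
\end{prop}

\begin{proof}
The upper bound on $g=F_0-F$ is in Proposition \ref{conv}. On $[-\frac\pi4,\frac\pi4]$ we have $F_0=\sqrt2\cos\theta/v$; let $\bar g(s)$ be the maximum of $g(s,\cdot)$ there. Integrate \eqref{lin} against a smooth probability density supported in $]0,\frac\pi4[$, where $F_0'<0$ and $F_0+F_0''=0$. Letting $h\to0$ and integrating in $s$, we get for $\omega>0$
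\[
\bar g(s)\ge s\big(\omega/C-C(\omega+\omega^4)\bar g(s)\big).
\]
The choice $\omega=s^{-1/4}$ gives $\bar g(s)\ge s^{3/4}/C$. As a homogeneous function, $g(s,\cdot)$ is concave and nonnegative on the cone $|\theta|\le\frac\pi4$, so $g(s,\theta)\ge\bar g(s)/C_\theta$.

Let $\Delta(\theta)$ be the angular distance from $\theta$ to the feasible headings, on which $F_0=1/v$. For small $\nu>0$, use \eqref{lin} on $[0,s]$ with $|\omega|=(\Delta(\theta)+\nu)/s$, directed towards these headings. This gives $\limsup s^3(vF-1)\le(\Delta+\nu)^4/4$. Conversely, let $f\ge0$ be smooth, vanish near the feasible headings and satisfy $\max|f'|<1$. Define $U$ by $vU=1+f^4/(4(s+s_0)^3)$. Then $\partial_sU+\cH[U]\le0$ as soon as $|f'|^4<v(U+U'')$. For large $s_0$ this holds, and $U(0)\le F_0$. Hence $\liminf s^3(vF-1)\ge f^4/4$. Now let $\nu\to0$ and $f\to\Delta$.
\end{proof}

\section{Collecting white noise along a polygon}\label{s4}

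This section defines $\kappa$. Its result is a variant of those of \cite{OPW,COP}, and we give a direct proof in the form that we need.

Let $\zeta$ be a white noise on $\R^2$. A {\em polygon} is a piecewise linear path. Its length is denoted by $\ell$, and the distance between its endpoints by $d$. Let $\wind_\g$ be the winding number of the polygon $\g$ closed by its chord, and set
\[
W(\g)=\int\wind_\g\,d\zeta,\qquad\Phi(d,\ell)=(\ell^4-d^4)^{1/4}.
\]
Take the chord horizontal. Then $2|\wind_\g(x)|$ is at most the number of crossings of the vertical line through $x$ by the closed polygon, and likewise for the horizontal line. These numbers have integrals at most $2\ell$ and $\sqrt{\ell^2-d^2}$, respectively. Therefore
\begin{equation}\label{var}
\Var W(\g)=\int\wind_\g^2\le\Phi(d,\ell)^2 .
\end{equation}
Also, $W(\g)$ is a sum, over the edges $[x,y]$ of the closed polygon, of the signed $\zeta$-masses of the triangles $(0,x,y)$. By Kolmogorov's criterion, these masses are locally $\frac13$-H\"older in $(x,y)$, with an integrable constant.

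For $0<\lambda\le1$ and a path $\g$ from $0$ to $1$, let
\[
E_\lambda(z)=\sqrt{\lambda^2z_1^2+\lambda z_2^2}-\lambda z_1,\qquad\cE_\lambda(\g)=\int E_\lambda(\g').
\]
Thus $\cE_1=\ell-1$. Since $x\mapsto(z_1^2+xz_2^2)^{1/2}-z_1$ is concave and nonnegative, $0\le E_\lambda\le E_1$. The last inequality is strict if $\lambda<1$ and $z\notin\R_+$. With $S_\lambda z=(z_1,z_2/\sqrt\lambda)$,
\begin{equation}\label{stretch}
S_\lambda\g\text{ has length }1+\cE_\lambda(\g)/\lambda,\qquad (W(\g))_\g\overset{\text{law}}=(\lambda^{1/4}W(S_\lambda\g))_\g .
\end{equation}

Let $m_N(d,\ell)$ be the expected supremum of $W$ over the polygons from $0$ to $d$ with at most $N$ edges and length at most $\ell$. It is homogeneous of degree one, and by \eqref{stretch},
\begin{equation}\label{mono}
\delta\mapsto\delta^{-1/4}m_N(1,1+\delta)\ \text{ is nondecreasing.}
\end{equation}
Set $I_N=\sup_{d<\ell}m_N(d,\ell)/\Phi(d,\ell)$. This is finite, by \eqref{mono} and the bound $m_N(d,1)\le CN$.

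\begin{lem}\label{unif}
Let $N\le M$, $M\ge2$ and $K'\ge1$. Suppose that $m_N(d,\ell)\le B\Phi(d,\ell)+B'(\ell-d)$ for all $d\le\ell$, where $B,B'\ge0$. There is a random variable $\Lambda\ge0$ with $\E\Lambda\le C_{K'}\sqrt{\log M}$ such that every polygon in $\B(0,K')$ with at most $N$ edges and length at most $K'$ satisfies
\[
|W(\g)|\le(B+\Lambda)\Phi(d,\ell)+B'(\ell-d)+(B+B'+\Lambda)M^{-2}.
\]
\end{lem}

\begin{proof}
Restrict the two endpoints and the bound $\ell'$ on the length to grids of mesh $M^{-8}/C$. There are polynomially many choices. By \eqref{var} and concentration, the corresponding suprema of $\pm W$ are all at most $m_N(d',\ell')+\Lambda_0\Phi(d',\ell')$, with $\E\Lambda_0\le C\sqrt{\log M}$. For a general polygon, move the endpoints to the grid and round the length up. This increases $\Phi$ and $\ell-d$ by at most $M^{-2}$. By H\"older continuity, it changes $W$ by at most $\Lambda_1M^{-2}$, with $\E\Lambda_1\le C$.
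\end{proof}

\begin{prop}\label{kappa}
The limit $\kappa=\lim_{N\to\infty}I_N/(\log N)^{3/4}$ exists in $]0,\infty[$. For every $\delta>0$,
\begin{equation}\label{low}
\liminf_{N\to\infty}\frac{m_N(1,1+\delta)}{(\log N)^{3/4}}\ge\kappa\,(4\delta)^{1/4}.
\end{equation}
\end{prop}

\begin{proof}
{\em Step 1: a recursion.} Let $M=NN'\ge2$ and suppose that $m_{N'}\le B\Phi+B'(\ell-d)$. We claim that
\begin{equation}\label{rec}
I_M\le(1+CM^{-1/2})\,Q+C\sqrt{\log M},\qquad Q=\max_{0\le x\le1}\big[I_N(1-x^4)^{1/4}+Bx+B'x^4\big].
\end{equation}
Let $\g$ go from $0$ to $d\le1-1/M$, with $M$ edges and length at most $1$. Cut it into $N$ pieces $\g_i$ of $N'$ edges. Their chords form a polygon $\bar\g$ of length $\bar\ell$, and $W(\g)=W(\bar\g)+\sum W(\g_i)$. Minkowski's inequality with exponent $4$ gives $\sum\Phi(d_i,\ell_i)\le\Phi(\bar\ell,1)$. With $x=\Phi(\bar\ell,1)/\Phi(d,1)$, we have
\[
\Phi(d,\bar\ell)=(1-x^4)^{1/4}\Phi(d,1),\qquad\textstyle\sum(\ell_i-d_i)\le1-\bar\ell\le x^4\Phi(d,1).
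\]
Lemma \ref{unif}, applied to $\bar\g$ and to the $\g_i$, yields $W(\g)\le(Q+2\Lambda)\Phi(d,1)+C(Q+\Lambda)/M$. Since $\Phi(d,1)\ge M^{-1/4}$, the ratio $m_M(d,1)/\Phi(d,1)$ obeys the bound in \eqref{rec}. By \eqref{mono}, allowing $d>1-1/M$ costs at most a factor $1+C/M$.

{\em Step 2: existence of $\kappa$.} With $B=I_{N'}$ and $B'=0$, we get $Q=(I_N^{4/3}+I_{N'}^{4/3})^{3/4}$. Taking $N=N'=2^{2^j}$ shows that $2^{-3j/4}I_{2^{2^j}}$ is bounded, because the errors are summable. As $I_N$ is nondecreasing, $I_N\le C(\log N)^{3/4}$. Then $u_n=I_{2^n}^{4/3}$ satisfies
\[
u_{n+n'}\le u_n+u_{n'}+C(n+n')^{3/4}.
\]
Since $\sum n^{3/4}/n^2<\infty$, the subadditive lemma of de Bruijn and Erd\H os \cite{BE} shows that $u_n/n$ converges.

{\em Step 3: positivity.} Let $B_1,\dots,B_{N-1}$ be independent two-sided Brownian motions. Consider the sequences $y$ with $y_0=y_N=0$ and $\frac12\sum(y_i-y_{i-1})^2\le N$. By \cite[Lemma 3 and (15)]{OPW}, which follows \cite{LS,DW}, we have $\E\sup_y\sum B_i(y_i)\ge N(\log N)^{3/4}/C$. The graph of $y$ is a polygon of length at most $2N$. For two such graphs, $\Var(W(y)-W(\tilde y))=\int|y-\tilde y|\ge\frac12\sum|y_i-\tilde y_i|$. The Sudakov-Fernique inequality gives $\kappa>0$.

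{\em Step 4: proof of \eqref{low}.} Let $B=m_N(1,1+\delta)/(4\delta)^{1/4}$ and $B'=(1+1/\delta)I_N$. If $\ell\le(1+\delta)d$, then $m_N\le B\Phi$ by \eqref{mono}. Otherwise, $m_N\le I_N\ell\le B'(\ell-d)$. Apply \eqref{rec} to the pair $(N^k,N)$, and let $N\to\infty$ along a sequence that achieves $b=\liminf B/(\log N)^{3/4}$. Using $(1-x^4)^{1/4}\le1-x^4/4$, we obtain for large $k$
\[
\kappa(k+1)^{3/4}-\kappa k^{3/4}\le\tfrac34\,b^{4/3}\big(\kappa(k^{3/4}-4-4/\delta)\big)^{-1/3}.
\]
Multiply by $k^{1/4}$ and let $k\to\infty$ to get $b\ge\kappa$.
\end{proof}

\section{Estimating the wind along a route}\label{s5}

Fix $M\ge1$, and let $n=1+\lfloor\log_2M\rfloor$ and $N=\lceil M\rceil$. A {\em route} is a curve $\g$ from $0$ to $1$ of length at most $K$, parametrized by $[0,1]$ at constant speed, such that
\[
|\g(t)-\g(t')|\ge|t-t'|/K\qquad\text{whenever }|t-t'|\ge1/M.
\]
Its {\em excess} is its length minus $1$. The first lemma will control the nonlinear effect of the wind.

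\begin{lem}\label{Lp}
Let $\psi=\f_{1/M,1}$. For every route, $\Var\int_0^1g\,\psi(\g)\,dt\le C\|g\|_2^2$. Moreover, with the supremum taken over the routes of excess at most $\delta$,
\[
\E\sup_\g\|\psi\circ\g\|_{L^{4/3}[0,1]}\le C\big(\sqrt n+\delta^{1/4}n^{3/4}\big).
\]
\end{lem}

\begin{proof}
Write $\psi=\sum_{0\le k<n}\psi_k$, where $\psi_k$ contains the scales of $\psi$ between $2^{-k-1}$ and $2^{-k}$. The standard deviation of a linear functional of $\psi_k$ is its supremum over the functions $f(x)=\iint\chi_u(x-y)H(u,y)\,dy\,du$, where $\|H\|_2\le1$ and $\sqrt u$ ranges over these scales. Let $f^*(x)$ be the supremum of $|f|+2^{-k}|\nabla f|$ on $\B(x,K2^{-k})$. By Cauchy-Schwarz,
\[
f^*(x)^2\le C\iint H(u,y)^2\,1_{\{|y-x|\le(K+1)2^{-k}\}}\,dy\,du.
\]
A route spends time at most $C2^{-k}$ in any disc of radius $(K+1)2^{-k}$. Hence
\begin{equation}\label{trace}
\|f^*\circ\g\|_2\le C2^{-k/2}.
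\end{equation}
Summing the variances over $k$ gives the first claim.

Let $Z(g,\g)=\int g\,\psi(\g)\,dt$, with $\|g\|_4\le1$. As in Chevet's inequality, we treat the two variables separately. Let $g=\sum_{j\ge0}g_j$ be the Haar decomposition, where $g_j$ has mean zero on dyadic intervals of length $2^{1-j}$ if $j\ge1$. By \eqref{trace},
\[
\Big|\int g_jf(\g)\Big|\le C2^{-k/2}\min(1,2^{k-j})\|g_j\|_2=C2^{-j/2}2^{-|j-k|/2}\|g_j\|_2 .
\]
For $k<n$ we have $|j-k|\ge(j-n)_+$, so Young's convolution inequality gives
\begin{equation}\label{v1}
\Var Z(g,\g)\le C\sum_j2^{-j-(j-n)_+/2}\|g_j\|_2^2 .
\end{equation}
Next, $|f(\g)-f(\tilde\g)|\le\min(1,2^k|\g-\tilde\g|)\,(f^*(\g)+f^*(\tilde\g))$. Therefore
\begin{equation}\label{v2}
\Var\big(Z(g,\g)-Z(g,\tilde\g)\big)\le C\sum_k2^{-k}\int g^2\min(1,2^k|\g-\tilde\g|)^2\le C\int g^2|\g-\tilde\g|\le C\|\g-\tilde\g\|_2 .
\end{equation}

We may restrict $\g$ to a $1/M$-net of our set of routes in the uniform norm, with at most $e^{CM}$ elements. Indeed, $\E\sup_{\B(0,K)}|\nabla\psi|\le CM\sqrt n$ by scaling and \eqref{gauss}. By the Sudakov-Fernique inequality, $\E\sup Z\le C(\E\sup_gZ_1+\E\sup_\g Z_2)$. Here $Z_1$ is linear in $g$, with variance equal to the sum in \eqref{v1}, and $Z_2$ is L\'evy's Brownian motion on $L^2$, whose increments have variance $\|\g-\tilde\g\|_2$. Level $j$ of the Haar system has dimension at most $2^j$, so $\E\sup Z_1\le C\sqrt n$.

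The functions $\g(t)-t$ vanish at both ends and have Dirichlet integral at most $C\delta$. They lie in an ellipsoid of $L^2$ that has at most $C\sqrt\delta/x$ semi-axes of size at least $x$, for every $x>0$. By Talagrand's ellipsoid theorem \cite[Section 4.1]{Ta}, such an ellipsoid has an increasing sequence of partitions, the $i$th having at most $2^{2^i}$ cells and the initial one being trivial, such that the diameters $\Delta_i$ of the cells containing any given point satisfy $\sum_i(2^i\Delta_i)^2\le C\delta$. On the net we can use singletons beyond $i=Cn$. The generic chaining bound \cite[Chapter 2]{Ta} and H\"older's inequality give
\[
\E\sup Z_2\le C\sup\sum_{i\le Cn}(2^i\Delta_i)^{1/2}\le Cn^{3/4}\delta^{1/4}.\qedhere
\]
\end{proof}

The second lemma identifies the linear effect of the wind. Let $\vec\f_{a,b}$ be the vector field formed by $\f_{a,b}$ and an independent copy, and let $\vec\psi=\vec\f_{1/M,1}$. For a route $\g$, let $\hat\g$ be the polygon with vertices $\g(i/N)$.

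\begin{lem}\label{stokes}
There are a planar white noise $\zeta$ and a random variable $\Lambda$ with $\E\Lambda\le C\sqrt n$ such that:

(a) $|\int_\g\vec\psi\cdot d\g-\sqrt{2\pi}\,W(\g)|\le\Lambda$ for all polygons from $0$ to $1$ with at most $4N$ edges and length at most $K$;

(b) $|\int_\g\vec\psi\cdot d\g-\sqrt{2\pi}\,W(\hat\g)|\le\Lambda$ for all routes.
\end{lem}

\begin{proof}
The spectral density of $\curl\vec\f_{a,b}$ is $|k|^2\int_{a^2}^{b^2}|\hat\chi(\sqrt u\,k)|^2du$. As $a\downarrow0$ and $b\uparrow\infty$, it increases to $\pi^{-1}\int|\hat\chi|^2=2\pi$. So the curl converges to $\sqrt{2\pi}\,\zeta$, where $\zeta$ is a white noise. By Stokes' formula for the closed polygon,
\[
\sqrt{2\pi}\,W(\g)=\oint\vec\f_{0,1/M}+\oint\vec\psi+\int\wind_\g\,\curl\vec\f_{1,\infty}.
\]
For continuous versions, this holds for all polygons simultaneously. The last term is at most $C\sup_{\B(0,K)}|\curl\vec\f_{1,\infty}|$, which has bounded mean. The contribution of the chord to $\oint\vec\psi$ has bounded variance.

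For the first term, cut the closed polygon into at most $CM$ segments of length at most $1/M$, and dilate by $M$. For $|x-y|\le1$, the variable $\int_{[x,y]}\vec\f_{0,1}$ has variance at most $C|x-y|$, by summation over dyadic scales. Its increments have variance at most $C(|x-x'|+|y-y'|)$, by Stokes' formula for the quadrilateral $x,y,y',x'$. By \eqref{gauss}, its supremum over $|x|\le KM$ has mean at most $C\sqrt n$. This proves (a).

Finally, the integrals of $\vec\psi$ along a route $\g$ and along $\hat\g$ differ by at most $CN^{-1}\sup_{\B(0,K)}|\nabla\vec\psi|$. This gives (b).
\end{proof}

\section{Sailing in a frozen wind}\label{s6}

Let $\cN$ be the set of gauges with $1/v\le G(\theta)\le1/v_0$, with the metric $\dist(G,\tilde G)=\sup|\log(G/\tilde G)|$. In this section, $v\ge2v_0>0$ may be arbitrary. Write $G^\alpha(z)=G(e^{-i\alpha}z)$, so that $\dist(G^\alpha,G)\le K|\alpha|$. For a continuous function $w:\C\to\R$, let
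\[
D(G,w;x,y)=\min_\g\int G^{w(\g)}(\g'),
\]
the minimum being over the curves from $x$ to $y$. Every arc of a minimizer has length at most $K$ times its chord. In particular, minimizers from $0$ to $1$ are routes.

An {\em $\ell$-chain} from $x$ to $y$ is a sequence $x=x_0,\dots,x_k$ with $|x_{i+1}-x_i|=\ell$ and $|x_k-y|\le\ell$. Let $D_\ell(G,w;x,y)$ be the minimum of $\sum G^{w(x_i)}(x_{i+1}-x_i)$ over these chains. A minimizing chain has $k\ell\le K|y-x|$. If $w$ oscillates by at most $C\ep$ on the discs of radius $\ell$ centered in $\B(x,K|y-x|)$, then
\begin{equation}\label{chain}
|D_\ell(G,w;x,y)-D(G,w;x,y)|\le C(\ep|y-x|+\ell).
\end{equation}
For one inequality, join the points of a chain by segments. For the other, cut a minimizer at its successive exits from discs of radius $\ell$ and use the convexity of $G$.

\head{Averaging over a range of scales}

For unit vectors $e$, let $\mu(e)=\E\,D(G,\s\f_{1/M,1};0,e)$. Define $T_MG$ as the largest gauge that is at most $\mu$ on the unit circle. The operator $T_M$ maps $\cN$ to itself, is monotone, and commutes with rotations and with multiplication by positive constants. So it is nonexpansive for $\dist$.

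\begin{lem}\label{hom}
Let $G\in\cN$ and $1\le a\le b$, with $b$ moderate. With overwhelming probability, uniformly in $G$, the following holds for all $\alpha\in\R$ and all $x,y$ in a given disc of moderate radius:
\[
\big|D(G,\alpha+\s\f_{a,b};x,y)-(T_{b/a}G)^\alpha(y-x)\big|\le C(\ep|y-x|+b).
\]
\end{lem}

\begin{proof}
By isotropy and a union bound over a grid of angles of mesh $\s$, we may take $\alpha=0$. By the first claim of Lemma \ref{Lp} and scaling, $D(x,x+be)$ is Lipschitz in the Cameron-Martin norm of the field, with constant $C\s b$. It is also Lipschitz in its endpoints. Concentration and a union bound show that, with overwhelming probability, $|D(x,x+be)-b\mu(e)|\le C\ep b$ for all unit vectors $e$ and all $x$ in a disc of moderate radius.

Cut a minimizer from $x$ to $y$ at its successive exits from discs of radius $b$. There are at most $K|y-x|/b$ complete pieces. Since $\mu\ge T_{b/a}G$ and $T_{b/a}G$ is subadditive, the lower bound follows. By Carath\'eodory's theorem, we can write $y-x=\sum_{i\le3}t_ie_i$ with $t_i\ge0$ and $T_{b/a}G(y-x)=\sum t_i\mu(e_i)$. Taking $\lfloor t_i/b\rfloor$ steps $be_i$ for each $i$ gives the upper bound.
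\end{proof}

\begin{lem}\label{semi}
For $G\in\cN$, moderate $M,M'\ge1$ and small $\s$,
\[
\dist(T_MG,G)\le C(s(M)^{3/4}+\s),\qquad\dist(T_{MM'}G,\,T_{M'}T_MG)\le C\ep .
\]
\end{lem}

\begin{proof}
The wind changes the cost of a route by at most $C\s\|\psi\circ\g\|_{4/3}$, so Lemma \ref{Lp} gives the first bound.

For the second, let $\ell=M/\s$ and $|y|=MM'/\s^2$. Up to $O(\ell)$, the quantity $D(G,\s\f_{1,MM'};0,y)$ is the minimum over $\ell$-chains of $\sum D(G,\s\f_{1,MM'};x_i,x_{i+1})$. With overwhelming probability, by (W2), $\s\f_{M,MM'}$ oscillates by at most $\ep$ on all the relevant discs of radius $K\ell$. By Lemma \ref{hom}, the $i$th term is then
\[
(T_MG)^{\s\f_{M,MM'}(x_i)}(x_{i+1}-x_i)+O(\ep\ell).
\]
By \eqref{chain}, $D(G,\s\f_{1,MM'};0,y)=D(T_MG,\s\f_{M,MM'};0,y)+O(\ep|y|)$. Apply Lemma \ref{hom} to both sides.
\end{proof}

\head{Computing the gain from a short range of scales}

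\begin{prop}\label{cons}
Let $\mathcal K$ be a set of gauges that is bounded in $C^3$ of the circle, with $G$ and $G+G''$ bounded below by a positive constant. Define $M$ by $s(M)=h$. Then, as $h\to0$,
\[
\limsup_{\s\to0}\ \sup_{G\in\mathcal K}\big\|T_MG-G+h\cH[G]\big\|_\infty=o(h).
\]
\end{prop}

\begin{proof}
We may assume that $\mathcal K\subset\cN$ and that $\mathcal K$ is rotation invariant. It suffices to prove the estimate for $\mu$ in place of $T_MG$. Indeed, $\cH[G]$ is uniformly Lipschitz. If $\bar\cH$ is its mollification at width $\sqrt h$, then $G-h\bar\cH$, lowered by a constant $o(h)$, is a gauge below $\mu$, hence below $T_MG$. By isotropy we take $\theta=0$. Set $p=G'(0)$ and $r=G(0)+G''(0)$.

{\em Step 1: the cost of a detour.} For $|\alpha|\le\pi$, let
\[
\tilde G(\alpha)=G(\alpha)-G(0)\cos\alpha-p\sin\alpha=\int_0^\alpha\sin(\alpha-x)\,(G+G'')(x)\,dx .
\]
On the unit circle, $E_1=1-\cos\alpha$, $\tilde G\ge E_1/C$ and $\tilde G=rE_1+O(|\alpha|^3)$. Also, $E_\lambda\le\min(E_1,2\sqrt\lambda)$, and $E_1-E_{1/2}>0$ for $\alpha\ne0$. Fix a small $\nu>0$. Treating small and non-small $\alpha$ separately, we find $\lambda$ and $C_\nu$ such that
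\begin{equation}\label{sand}
(1-\nu)\,rE_\lambda\le\tilde G\le(1+\nu)\,rE_1+C_\nu(E_1-E_{1/2}).
\end{equation}
Let $\Omega\subset\,]0,\infty[$ be a finite set that contains a point within $\nu$ of each possible value of $(|p|/r)^{1/3}$.

{\em Step 2: a good event.} Fix $h$ small in terms of $\nu$, and let $\s\to0$. Put $\bar W=\sqrt{2\pi}\,\s W$ and $Y(\g)=\s\|\vec\psi\circ\g\|_{4/3}$. Note that $\s\sqrt n\to0$ and $\sqrt{2\pi}\,\s I_{4N}\to h^{3/4}$. The following hold with probability tending to $1$.
\begin{itemize}
\item[(a)] $Y\le Ch^{3/4}$ for all routes, and $Y\le Ch^{15/16}$ for those of excess at most $C_1h^{3/4}$, with $C_1$ as in Step 3. This follows from Lemma \ref{Lp} and concentration.
\item[(b)] The variable of Lemma \ref{stokes} satisfies $\s\Lambda\le h^2$.
\item[(c)] Let $\g$ be a polygon in $\B(0,K)$ with at most $4N$ edges and length $\ell\in[1/M,K]$. Then $|\bar W(\g)|\le2h^{3/4}\ell$. If $\g$ goes from $0$ to $1$ and $\lambda'\in\{\lambda,\frac12\}$, then
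\[
|\bar W(\g)|\le h^{3/4}\,(4\cE_{\lambda'}(\g))^{1/4}\,(1+\cE_{\lambda'}(\g)/\lambda')^{3/4}+h^2 .
\]
This follows from Lemma \ref{unif}, \eqref{stretch} and $\Phi(1,1+x)^4\le4x(1+x)^3$.
\item[(d)] For each $\omega\in\Omega$ and each sign, some polygon from $0$ to $1$ with at most $N$ edges and length at most $1+h\omega^4/4$ satisfies $\pm\bar W\ge h\omega-h^2$. This follows from \eqref{low}, \eqref{var} and concentration.
\end{itemize}
This event does not depend on $G$. Since $D$ is bounded, it suffices to estimate $D$ on it.

{\em Step 3: linearization.} The wind changes the cost of a route by at most $CY$. Comparing a minimizer with the straight segment, we get $\int\tilde G(\g')\le Ch^{3/4}$. Hence minimizers have excess at most $C_1h^{3/4}$.

For $b=(b_1,b_2)\in\R^2$, Taylor's formula and $\min(b_1^2,|b_1|)\le|b_1|^{4/3}$ give
\[
\big|G(\alpha-b_1)-G(\alpha)+p\,b\cdot e^{i\alpha}\big|\le C\big(|b|^{4/3}+|b|\,|\alpha|\big).
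\]
Integrate this along a route of excess $\delta\le C_1h^{3/4}$, with $b=\s\vec\psi(\g)$ and $\alpha=\arg\g'$. Since $\int\alpha^4\le C\delta$, the error is at most $C(Y^{4/3}+Y\delta^{1/4})\le Ch^{9/8}$. So the cost of the route is
\begin{equation}\label{cost}
G(0)+\int\tilde G(\g')-p\,\s\int_\g\vec\psi\cdot d\g+O(h^{9/8}).
\end{equation}

{\em Step 4: lower bound.} Let $\g$ be a minimizer, and define $\omega\ge0$ by $4\cE_\lambda(\hat\g)=h\omega^4$. By convexity, $\cE_\lambda(\hat\g)\le\cE_\lambda(\g)\le C_1h^{3/4}$. By \eqref{sand}, (b) and (c), the cost \eqref{cost} is at least
\[
G(0)+h\big[(1-\nu)r\omega^4/4-(1+\nu)|p|\omega\big]-Ch^{9/8}\ge G(0)-h\cH[G](0)-C\nu h .
\]

{\em Step 5: upper bound.} Choose $\omega\in\Omega$ within $\nu$ of $(|p|/r)^{1/3}$, and let $\delta=h\omega^4/4$. Take the polygon in (d), with the sign of $p$. As long as it has an arc of length at least $1/M$ whose chord is at most half as long, replace that arc by its chord. The removed arcs have total length at most $2\delta$. So the process stops after at most $2\delta M$ steps, with a route $\g$ that has at most $3N$ edges. By the first part of (c), $\bar W$ has changed by at most $4h^{3/4}\delta$. Therefore $\pm\bar W(\g)\ge h\omega-Ch^{7/4}$.

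The second part of (c) now forces $\cE_{1/2}(\g)\ge\delta-C_\nu h^{7/4}$, while $\cE_1(\g)\le\delta$. By \eqref{sand}, $\int\tilde G(\g')\le(1+\nu)r\delta+C_\nu h^{7/4}$. By \eqref{cost} and (b), the cost of $\g$ is at most $G(0)-h\cH[G](0)+C\nu h$. Since $\nu$ is arbitrary, the proof is complete.
\end{proof}

\begin{prop}\label{conv}
Equation \eqref{flow} has a solution $F$, and $\dist(F(s),F_0)\le Cs^{3/4}$. As $\s\to0$, $\dist(T_MF_0,F(s(M)))\to0$ uniformly for bounded $s(M)$.
\end{prop}

\begin{proof}
Define $F_\s$ by $F_\s(s(M))=T_MF_0$. By Lemma \ref{semi}, $\dist(F_\s(s+h),F_\s(s))\le C(h^{3/4}+\ep)$ on bounded intervals. Since $\cN$ is compact, every sequence $\s\to0$ has a subsequence along which $F_\s$ converges locally uniformly. The limit $F$ is continuous and satisfies the stated bound.

Let $U$ be a lower barrier on $[s_1,s_2]$. By Lemma \ref{semi}, monotonicity and Proposition \ref{cons}, $U(s)\le e^xF(s)$ implies $U(s+h)\le e^{x+o(h)}F(s+h)$, uniformly in $s$. Iterating with $h=(s_2-s_1)/k$ and letting $k\to\infty$ gives the required comparison. Upper barriers are treated in the same way. Thus $F$ is a solution, and Proposition \ref{uniq} gives convergence of the whole family.
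\end{proof}

\section{Sailing in the moving wind}\label{s7}

A feature of size $a$ lasts for a time of order $a^2$. The scales between $a$ and $a^2$ can therefore be treated as frozen while they are crossed. Given a moderate $R\ge\s^{-4}$, define $J\ge1$ and scales $a_j$, $\ell_j$ by
\[
a_J=\s^2R,\qquad a_{j+1}=a_j^2,\qquad\s^{-1}\le a_0<\s^{-2},\qquad\ell_j=a_j/\s,\qquad\ell=\ell_J=\s R .
\]
Then $J\le C\log(1/\s)$, so $J\ep\to0$. Let $G_0=F_0$ and $G_{j+1}=T_{a_j}G_j$. By Lemma \ref{semi}, $\dist(G_J,T_{a_J/a_0}F_0)\le CJ\ep$. Proposition \ref{conv} then gives
\begin{equation}\label{GJ}
\dist\big(G_J,F(s(R))\big)\to0 .
\end{equation}

\head{Regular winds}

For a wind $w$, let $w_j(t,x)$ be the average of $w(t,\cdot)$ over $\B(x,a_j)$. Let $[w]_Q$ be the $\frac13$-H\"older seminorm of $w$ on a space-time set $Q$. Write $Q(t,x)=[t,t+R]\times\B(x,R)$.

\begin{dfn}
The wind $w$ is {\em regular} on $Q$, with constant $C_0$, if the following hold for all $(t,x),(t',x')\in Q$.
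\begin{itemize}
\item[(R1)] $|w(t,x)-w_0(t,x)|\le C_0\ep$ and $[w]_Q\le C_0\ep$.
\item[(R2)] For $j\le J$: $|w_j(t,x)-w_j(t',x')|\le C_0\ep$ if $|x-x'|\le a_j\s^{-2}$ and $|t-t'|\le a_j^2\s^{-2}$.
\item[(R3)] For $j<J$, $\alpha\in\R$ and $|y-x|=\ell_{j+1}$:
\[
\big|D_{\ell_j}(G_j,\alpha+w_j(t,\cdot);x,y)-G_{j+1}^{\,\alpha+w_{j+1}(t,x)}(y-x)\big|\le C_0\,\ep\,\ell_{j+1}.
\]
\end{itemize}
\end{dfn}

\begin{rem}\label{stable}
Suppose that we add to $w$ a function whose oscillation and H\"older seminorm on $[t,t+R]\times\B(x,2R)$ are at most $\ep$. Then regularity on $Q(t,x)$ is preserved, with a larger constant.
\end{rem}

\begin{lem}\label{reg}
Let $w=\beta$ or $w=\s\f_{1,R}$, and let $Q$ be a box of moderate size. With overwhelming probability, $w$ is regular on $Q$ and $|w_J-(w-\s\f_{1,R})|\le C\ep$ on $Q$. Moreover, $\E[w]_Q^6\le C$.
\end{lem}

\begin{proof}
Let $w^j=w-\s\f_{1,a_j}$. The field $(w_j-w^j)/\s$ has bounded variance, since a dyadic scale $b$ contributes at most $C\min(b/a_j,a_j/b)^2$. The fields $\f_{1,a_0}$ and $\f_{a_J,R}$ have variance at most $2\log(1/\s)$. By (W2), the increments of $w^j/\s$ over the ranges in (R2) have variance at most $C\log(1/\s)$, and the H\"older quotients of $w/\s$ have bounded variance. So \eqref{gauss}, used on a larger box, gives all the claims except (R3). It also gives, on $\B(x,2K\ell_{j+1})$,
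\[
w_j(t,\cdot)=w_{j+1}(t,x)+\s\f_{a_j,a_{j+1}}(\lfloor t\rfloor,\cdot)+O(\ep).
\]
Now (R3) follows from \eqref{chain} and from Lemma \ref{hom}, applied at each integer time.
\end{proof}

\head{Description of the strategy}

For upper bounds we may assume that $c\ge1$ and $\eta\le1$. The {\em cost} of a maneuver is its duration plus $c$ times its number of changes of heading. All choices below are made by measurable selection, as functions of the data consulted.

{\em Elementary move to $y$.} The boat is at $x'$ and reads the wind direction $\alpha$ there. It writes $y-x'=e^{i\alpha}(t_1p_1+t_2p_2)$, with $p_i\in\cP$, $t_i\ge0$ and $t_1+t_2=F_0^\alpha(y-x')$. It uses $p_1$ for a time $t_1$ and then $p_2$ for a time $t_2$.

{\em Maneuver $\mathsf M_j(x,y)$, for waypoints with $|y-x|=\ell_j$.} The maneuver $\mathsf M_0(x,y)$ is the elementary move to $y$. To perform $\mathsf M_{j+1}(x,y)$ from time $t$, choose a minimizing chain $x_0,\dots,x_k$ for $D_{\ell_j}(G_j,w_j(t,\cdot);x,y)$. Perform the $\mathsf M_j(x_i,x_{i+1})$ in turn, planning each one only when it begins. Then cover the segment $[x_k,y]$ by elementary moves, using the fewest waypoints at spacing at most $\ell_0$.

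{\em Homing on $y$.} Choose $p\in\cP$ that gives a speed at least $v_0$ towards $y$. Keep it until this speed falls to $v_0/2$, and repeat until the boat is in $\B(y,\eta)$. From a distance $d$, this takes time at most $2d/v_0$. Between two changes, the angle between the wind and the bearing of $y$ must vary by at least $1/(2K)$, and the bearing turns at rate at most $v/\eta$. So homing within a set $Q$ costs at most $C(1+d)(1+[w]_Q^3)$.

{\em Leg from $x$ to $y$, for $|y-x|=\ell$.} The boat starts at time $t$ in $\B(x,\eta)$. It performs $\mathsf M_J(x,y)$, interrupts it if the cost reaches $3\ell/v_0$, and then homes on $y$. In any wind, a leg lasts between $\ell/C$ and $C\ell$, consults the wind only in $\B(x,C\ell)$, and costs at most
\begin{equation}\label{crude}
C\ell\big(1+[w]_{Q(t,x)}^3\big).
\end{equation}

\begin{prop}\label{leg}
Let $w$ be regular on $Q(t,x)$, and let $\s$ be small.

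(a) If a trajectory is at $x$ at time $t$, and next reaches the boundary of $\B(x,\ell)$ at the point $y$ and at time $t'$, then $t'-t\ge e^{-CJ\ep}G_J^{w_J(t,x)}(y-x)$.

(b) The leg from $x$ to $y$ started at time $t$ costs at most $e^{CJ\ep}G_J^{w_J(t,x)}(y-x)$.
\end{prop}

\begin{proof}
We prove by induction the corresponding bounds for $\ell_j$, $G_j$, $w_j$ and $\mathsf M_j$, with factors $e^{\pm\ep_j}$, where $\ep_j=C(j+1)\ep$. All the points involved lie within $C\sum\ell_j\ll R$ of the original point $(t,x)$, so regularity applies to them.

(a) We may assume that $t'-t\le\ell_j/v_0$. For $j=0$, by (R1) and (R2), the velocity satisfies $F_0^{w_0(t,x)}(\dot X)\le e^{C\ep}$, and the claim follows by convexity. To pass from $j$ to $j+1$, cut the trajectory at its successive exits $(t_i,x_i)$ from discs of radius $\ell_j$. The $x_i$ form an $\ell_j$-chain from $x$ to $y$. By the induction hypothesis and (R2),
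\[
t'-t\ge e^{-\ep_j}\sum G_j^{w_j(t_i,x_i)}(x_{i+1}-x_i)\ge e^{-\ep_j-C\ep}D_{\ell_j}(G_j,w_j(t,\cdot);x,y).
\]
Now use (R3).

(b) During an elementary move over a distance at most $2\ell_0$, the wind varies by at most $C\ep$, so the move ends within $C\ep\ell_0$ of its waypoint. These errors do not accumulate, because each move is aimed from the true position. Since $2c\le\ep\ell_0$, the bound holds for $j=0$.

In $\mathsf M_{j+1}$ there are at most $K\ell_{j+1}/\ell_j$ maneuvers $\mathsf M_j$, each lasting at most $2\ell_j/v_0$. So they all begin within time $C\ell_{j+1}$ of the planning time $t$. By the induction hypothesis and (R2), their total cost is at most $e^{\ep_j+C\ep}D_{\ell_j}(G_j,w_j(t,\cdot);x,y)$. The last segment costs at most $C\ell_j\le C\s\ell_{j+1}$, and (R3) completes the induction. In particular, $\mathsf M_J$ is not interrupted. By (R1), the final homing costs at most $C\ep\ell_0$.
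\end{proof}

\section{Bounding the value function}\label{s8}

\head{What cannot be seen cannot be used}

Let $R=\min(\rho,L)\ge2$ and $\f^R=\f-\f_{1,R}$. Given a unit vector $e$ and $\nu>0$, call a time $t$ {\em ballistic} for a trajectory $X$ if
\[
e\cdot(X_t-X_u)\ge\nu(t-u)-R\qquad\text{for all }u\in[0,t].
\]
A boat can find a favorable shift by searching for it. The next lemma shows that it gains little in this way while it keeps making progress.

\begin{lem}\label{online}
For every strategy with range of vision $\rho$, and every constant $C_2$,
\[
\E\int_0^{C_2L}1_{\{t\text{ ballistic}\}}\,|\f^R(t,X_t)|\,dt\le C_{\nu,C_2}\,L\sqrt{\log L}.
\]
\end{lem}

\begin{proof}
Let $b_k=2^kR$, and let $k_0$ be the least $k\ge0$ with $b_k\ge L$. The field $\f-\f_{1,b_{k_0}}$ has variance at most $\log(2L)$ at the origin. By (W2), its oscillation on a box of size $CL$ has bounded mean. It remains to treat the fields $\psi_k=\f_{b_k,2b_k}(t,\cdot)$ for $k<k_0$. If there are any, then $R=\rho$.

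Fix $t$. Let $h_k=8b_k/\nu$ and $t_k=t-h_k$, and put $X_u=0$ for $u<0$. If $t_k\ge0$, let
\[
q_k=\big\lceil\max_{u\le t_k}e\cdot X_u\big\rceil,\qquad\Gamma_k=\B(X_{t_k},vh_k)\cap\{e\cdot x\ge q_k+6b_k\}.
\]
If $t_k<0$, let $\Gamma_k=\B(0,vh_k)$. In both cases, $X_t\in\Gamma_k$ when $t$ is ballistic.

We claim that, given $(X_u)_{u\le t_k}$ and $(\psi_j)_{j>k}$, the field $\psi_k$ on $\Gamma_k$ has its unconditional law. This is clear if $t_k<0$. Otherwise, fix an integer $q\ge0$, and let $\Pi$ be the projection onto $\{e\cdot x\le q+\rho\}$. Compare the winds $\beta$ and $\beta(u\wedge t,\Pi x)$. By Definition \ref{strat}, if one of the two trajectories stays in $\{e\cdot x\le q\}$ up to time $t_k$, then they coincide up to that time. Hence the event $\{q_k=q\}$, and $(X_u)_{u\le t_k}$ on this event, are determined by the wind on $[0,t]\times\{e\cdot x\le q+\rho\}$. By (W3), $\psi_k$ on $\{e\cdot x\ge q+6b_k\}$ uses noise that affects neither this wind nor the other $\psi_j$. This proves the claim.

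Let $Y_k$ be the point of the convex set $\Gamma_k$ nearest to the extrapolated position $2X_{t-h_k}-X_{t-2h_k}$, and let $H_k=b_k\sup_{\Gamma_k}|\nabla\psi_k|$. If $\Gamma_k$ is empty, set $\psi_k(Y_k)=H_k=0$. For $j>k$, the point $Y_j$ is determined by $(X_u)_{u\le t_k}$. So by the claim, the variables $\psi_k(Y_k)$ are orthogonal in $L^2$, with second moments at most $\log2$, and $\E H_k^2\le C_\nu$.

Let $\Delta_k(t)=|X_t-2X_{t-h_k}+X_{t-2h_k}|$. At a ballistic time, $|X_t-Y_k|\le\Delta_k(t)$, and so
\begin{equation}\label{split}
\Big|\sum_k\psi_k(X_t)\Big|\le\Big|\sum_k\psi_k(Y_k)\Big|+\Big(\sum_kH_k^2\Big)^{1/2}\Big(\sum_k\frac{\Delta_k(t)^2}{b_k^2}\Big)^{1/2}.
\end{equation}
The sum $\sum_k|1-e^{izh_k}|^4/(zh_k)^2$ is bounded uniformly in $z\ne0$. Plancherel's identity, applied to $\dot X1_{[0,C_2L]}$, therefore gives
\[
\int_0^{C_2L}\sum_k\frac{\Delta_k(t)^2}{h_k^2}\,dt\le CL .
\]
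Integrate \eqref{split} in $t$, take expectations, and use Cauchy-Schwarz and $k_0\le C\log L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Existence and uniqueness of $F$ are in Propositions \ref{conv} and \ref{uniq}. In case (i), let $\mathcal G$ be the event of Lemma \ref{reg} for $\beta$ on $[0,CL]\times\B(0,CL)$, with $C$ large.

\medskip
{\bf Lower bound in case (i).} Choose $q\in\R^2$ such that $q\cdot z\le G_J(z)$ for all $z$, with equality at $z=e^{i\theta}$. Then $1/v\le|q|\le1/v_0$. Let $e=q/|q|$, fix $\nu>0$, and consider any strategy. Suppose that $\mathcal G$ occurs and that $\tau\le L/v_0$. Let $(t_i,x_i)_{0\le i\le m}$ be the successive exits from discs of radius $\ell$ up to time $\tau$, starting from $(0,0)$.

Put $Z_i=e\cdot x_i-\nu t_i$, and call $i<m$ a {\em record} if $Z_{i+1}>\max_{j\le i}Z_j$. Then $Z_m$ is at most the sum of $Z_{i+1}-Z_i$ over the records. By Proposition \ref{leg}(a),
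\[
LG_J(\theta)-C\ell-C\nu L\le\sum_{\text{records}}G_J(x_{i+1}-x_i)\le e^{CJ\ep}\tau+C\ell\sum_{\text{records}}|\beta_J(t_i,x_i)|.
\]
If $i$ is a record, then every $t\in[t_i,t_i+\ell/v]\subset[t_i,t_{i+1}]$ is ballistic. Indeed, for $u\le t$ in $[t_j,t_{j+1}]$ with $j\le i$,
\[
e\cdot(X_t-X_u)\ge e\cdot(x_{i+1}-x_j)-3\ell\ge\nu(t-u)-R .
\]
For these $t$, Lemma \ref{reg} gives $|\beta_J(t_i,x_i)|\le\s|\f^R(t,X_t)|+C\ep$. Therefore
\[
LG_J(\theta)\le\tau+C\nu L+o(L)+C\s\int_0^{L/v_0}1_{\{t\text{ ballistic}\}}|\f^R(t,X_t)|\,dt .
\]
This is also true if $\tau>L/v_0$. Take expectations on $\mathcal G$. By Lemma \ref{online}, the last term contributes at most $C_\nu\s L\sqrt{\log L}=o(L)$. Now use \eqref{GJ}, and let $\nu\to0$.

\medskip
{\bf Upper bound in case (i).} Let $e=e^{i\theta}$ and $y_k=k\ell e$ for $0\le k\le L/\ell$. Sail the legs from $y_k$ to $y_{k+1}$ in turn, and finish by homing on $Le$. Since $C\ell\le R$, this strategy has range of vision $\rho$. Let $S_k$ be the time at which the boat sets out from $y_k$. By \eqref{crude} and Lemma \ref{reg}, the final homing and the complement of $\mathcal G$ contribute $o(L)$ to the expected cost. On $\mathcal G$, by Proposition \ref{leg}(b), the legs cost at most
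\[
LG_J(\theta)+o(L)+C\ell\sum_k|\beta_J(S_k,y_k)|.
\]
Each leg advances the waypoint by $\ell$ and lasts between $\ell/C$ and $C\ell$. So all times during the legs are ballistic, for a fixed small $\nu$. As above, Lemmas \ref{reg} and \ref{online} show that the last term has expectation $o(L)$ on $\mathcal G$.

\medskip
{\bf Case (ii).} Here $F(s(R))\to1/v$, and clearly $V_\s\ge(L-\eta)/v$. Fix $s_*>0$, replace $R$ by the smaller, moderate radius defined by $s(R)=s_*$, and use the strategy just described. We show that, uniformly in $k$, the wind is regular on $Q(S_k,y_k)$ with probability $1-o(1)$, and that $\E[\beta]^6_{Q(S_k,y_k)}\le C$. By Proposition \ref{leg}(b), \eqref{crude} and \eqref{GJ}, this gives
\[
V_\s/L\le\max_\theta F(s_*,\theta)+o(1).
\]
Letting $s_*\to\infty$ then completes the proof.

Since $L$ need not be moderate, we cannot use a union bound over the values of $S_k$. For $b\in\{R,2R,4R,\dots\}$, let $k'$ be the largest index with $(k-k')\ell\ge10b$, and let $\tau_b=\lceil S_{k'}\rceil$. If there is no such index, let $\tau_b=0$. Then
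\[
[S_k,S_k+R]\times\B(y_k,2R)\subset Q_b:=[\tau_b,\tau_b+Cb]\times\B(y_k,2b).
\]
When $k'$ exists, the event $\{\tau_b=t\}$ is determined by the wind on $[0,t]\times\{e\cdot x\le k'\ell+R\}$. By (W3) and stationarity, the scales below $2b$ therefore have the same law on $Q_b$ as on a deterministic box.

Taking $b=R$, we see that Lemma \ref{reg} applies to $\s\f_{1,R}$ on $Q(S_k,y_k)$. For each $b$, (W2) and \eqref{gauss} give $\|[\f_{b,2b}]_{Q_b}\|_{L^6}\le Cb^{-1/3}$ after rescaling. Sum over $b$. On $[S_k,S_k+R]\times\B(y_k,2R)$, the H\"older seminorm of $\beta-\s\f_{1,R}$ has $L^6$ norm at most $C\s R^{-1/3}$, so its oscillation has $L^6$ norm at most $C\s$. Both are at most $\ep$ with probability $1-o(1)$, and Remark \ref{stable} gives the required regularity.
\end{proof}

\begin{rem}
If $\rho\ge L$, then $k_0=0$ in Lemma \ref{online}, and the lower bound makes no use of Definition \ref{strat}. So in the setting of Theorem \ref{main}, a skipper who sees the present wind up to distance $L$ would gain nothing more, at leading order, from knowing its entire future.
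\end{rem}

\section{Conclusion and future work}

For a weakly variable, log-correlated wind, and in the range of parameters of Theorem \ref{main}, the navigation problem reduces at leading order to the one-dimensional equation \eqref{flow}. Each doubling of the range of vision, up to the length of the race, advances its solution by the same increment of $s$. Nested replanning on the present wind map is asymptotically optimal.

Several questions remain open. The constant $\kappa$ is characterized but not computed. We have not treated a point target, nor the case where $\s^{4/3}\log\rho$ is bounded while $\s^{4/3}\log L\to\infty$. Lemma \ref{online} suggests that searching for unseen shifts first matters when $\log L$ is of order $\s^{-2}$. Finally, the tacking cost and the location of individual tacks are not visible at leading order, and would require a finer analysis.

\begin{thebibliography}{99}\small
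\bibitem{AT} R.J. Adler and J.E. Taylor. {\em Random Fields and Geometry.} Springer, 2007.
\bibitem{AGLM} L. Alvarez, F. Guichard, P.-L. Lions and J.-M. Morel. Axioms and fundamental equations of image processing. {\em Arch. Rational Mech. Anal.} 123 (1993).
\bibitem{BS} G. Barles and P.E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. {\em Asymptotic Anal.} 4 (1991).
\bibitem{BE} N.G. de Bruijn and P. Erd\H os. Some linear and some quadratic recursion formulas II. {\em Indag. Math.} 14 (1952).
\bibitem{COP} X. Cheng, F. Otto and M. Palmieri. Asymptotics of a planar isoperimetric problem with a white-noise volume term. arXiv:2609.08726.
\bibitem{Ci} C. Ciccarella. {\em Optimal solution and asymptotic properties of a stochastic control problem arising in sailboat trajectory optimization.} Ph.D. thesis, EPFL, 2017.
\bibitem{CDV} C. Ciccarella, R.C. Dalang and L. Vinckenbosch. Stochastic control problems motivated by sailboat trajectory optimization. arXiv:2404.03773.
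\bibitem{DD} R.C. Dalang, F. Dumas, S. Sardy, S. Morgenthaler and J. Vila. Stochastic optimization of sailing trajectories in an upwind regatta. {\em J. Oper. Res. Soc.} 66 (2015).
\bibitem{DG} J. Ding and S. Goswami. Upper bounds on Liouville first-passage percolation and Watabiki's prediction. {\em Comm. Pure Appl. Math.} 72 (2019).
\bibitem{DW} J. Ding and M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. {\em Duke Math. J.} 172 (2023).
\bibitem{FF} R. Ferretti and A. Festa. A hybrid control approach to the route planning problem for sailing boats. arXiv:1707.08103.
\bibitem{LS} T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. {\em Combinatorica} 9 (1989).
\bibitem{MV} C. Miles and A. Vladimirsky. Stochastic optimal control of a sailboat. arXiv:2109.08260.
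\bibitem{OP} F. Otto and M. Palmieri. Quantitative homogenization of the maximal action of curves in a Brownian potential. arXiv:2604.27519.
\bibitem{OPW} F. Otto, M. Palmieri and C. Wagner. On minimizing curves in a Brownian potential. arXiv:2503.12471.
\bibitem{Ta} M. Talagrand. {\em Upper and Lower Bounds for Stochastic Processes.} Springer, 2014.
\bibitem{Vi} L. Vinckenbosch. {\em Stochastic Control and Free Boundary Problems for Sailboat Trajectory Optimization.} Ph.D. thesis, EPFL, 2012.
\end{thebibliography}

\end{document}
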